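\documentclass[12pt]{article}

\usepackage{amsmath}
\usepackage{amsfonts}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}}

\begin{document}

\title{\LARGE Block Resampling Broken by Anomalous Observations:\\ A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}\noindent
Camponovo, Scaillet and Trojani (2016) bound the fraction of outliers needed to drive a subsampling or block bootstrap quantile to infinity. We prove their bounds for both methods by one short argument, based on the fact that a block of size $m$ meets each residue class modulo $m$ exactly once. The same fact leads to the exact breakdown point of subsampling quantiles. When $m$ does not divide the sample size, the two bootstrap bounds as originally stated can contradict each other, and our argument supplies a sharp correction.

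\medskip
\noindent\textbf{Keywords:} Breakdown Point, Block Bootstrap, Subsampling, Robustness.
\end{abstract}

\section{Introduction}

Tests of stock return predictability often take their critical values from resampled blocks of consecutive observations; see, e.g., Wolf (2000). The two standard schemes are the block bootstrap (K\"unsch, 1989) and subsampling (Politis, Romano and Wolf, 1999). A resample can hold a larger share of outliers than the data, so these critical values can be fragile even for a robust statistic. The usual measure of such fragility is the breakdown point of Hampel (1971) and Donoho and Huber (1983).

For independent data, Singh (1998) finds the breakdown point of a bootstrap quantile by counting the outliers in a resample, and Camponovo, Scaillet and Trojani (2012) treat subsampling. For time series, following their 2011 working paper, Camponovo, Scaillet and Trojani (2016, hereafter CST) obtain lower and upper bounds for both schemes. These bounds form their Theorem 1, the main theoretical result announced in their introduction. We know of no proof other than theirs.

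CST cut the sample into nonoverlapping blocks and place a burst of outliers at the end of several of them. They then need the number of overlapping blocks that collect enough outliers, either from one burst or from parts of two. They derive this number for a single burst and state it for several. The construction is carried out for subsampling and again for the bootstrap, and the bootstrap lower bound is left to analogy. We make three contributions.

First, we prove the theorem by a single argument that uses no outside result. We keep the outlier positions of CST, but regard them as arithmetic progressions with step equal to the block size. A progression puts exactly one outlier in every block until it runs out. Hence no auxiliary partition is needed, blocks that straddle two bursts are not a separate case, and the number of affected blocks comes from one inequality. We also treat subsampling as a bootstrap with one draw, so each of the two bounds is proved only once.\footnote{The reduction to outlier counts is due to Singh (1998). For sample means, the block bootstrap distribution is a convolution power of the subsampling distribution. This was noted by Politis, Romano and Wolf (1999) and developed by Tewes, Politis and Nordman (2017). We apply their observation to outlier counts.}

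Second, we correct the statement when the block size does not divide the sample size. Three of the four inequalities of CST hold without change. The fourth, the bootstrap lower bound, can then exceed the corresponding upper bound. We replace it by the best lower bound that holds at all quantile levels, which is the bound of CST in the divisible case.

Finally, we add two complements that the main proof does not use. Stopping each progression as early as possible gives the exact subsampling breakdown point. Counting blocks also gives the robust resampling formulas in Theorem 2 of CST, under the degeneracy criterion used in their proof. We show that this criterion has to be assumed, because it can fail for the Huber estimator.

Section \ref{conv} deals with conventional resampling, and Section \ref{rob} with robust resampling. Section \ref{concl} closes the paper, and Appendix A contains the proofs.

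\section{Block Resampling and Quantile Breakdown Point}\label{conv}

Section \ref{count} expresses quantile breakdown points through outlier counts, and Section \ref{bounds} states the main theorem. Section \ref{divis} discusses divisibility, and Section \ref{exact} gives the exact formula for subsampling.

\subsection{Quantile Breakdown Point and Outlier Counts}\label{count}

Fix a sample $z_1,\dots,z_n$, a block size $1\le m<n$ and a level $t\in(0,1)$. Put $N=n-m+1$ and $r=\lceil n/m\rceil$. The overlapping blocks are the sets of dates
\[
B_s=\{s,s+1,\dots,s+m-1\},\qquad s=1,\dots,N.
\]
Subsampling evaluates a statistic $T$ on one uniformly drawn block. The block bootstrap evaluates it on a sample built from $r$ independent, uniformly drawn blocks. In either case, write $T^\ast$ for the result, $P^\ast$ for the resampling probability, and
\[
Q_t^\ast=\inf\{x\in\mathbb{R}\mid P^\ast(T^\ast\le x)\ge t\},
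\]
with $\inf\emptyset=+\infty$ throughout. There are finitely many resamples, so $Q_t^\ast=+\infty$ if and only if $P^\ast(T^\ast=+\infty)>1-t$.

As in CST, outliers may have infinite size. The quantile breakdown point is the least fraction of the $n$ observations whose contamination can give $Q^\ast_t=+\infty$. We denote it by $b^{S\ast}_{t,n,m}$ for subsampling and by $b^{B\ast}_{t,n,m}$ for the bootstrap.\footnote{The formal definition in CST only considers up to $\lceil n/2\rceil$ outliers. It agrees with ours whenever that many suffice. If larger values are reported as $\lceil n/2\rceil/n$, Theorem \ref{main} is unaffected, and the exact formulas below are truncated at that value.}

Let $b\in(0,1/2]$ be the breakdown point of $T$. CST use the following rule, in their proof, as the meaning of $b$ for resampled data. We state it explicitly.

\begin{assumption}\label{rule}
Let $\tau=mb$ for subsampling and $\tau=nb$ for the bootstrap, and count outliers in the drawn blocks with multiplicity. If the count is less than $\tau$, then $T^\ast<+\infty$. For any set of contaminated dates, the outlier values can be chosen so that $T^\ast=+\infty$ whenever the count is at least $\tau$.
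\end{assumption}

For example, when $m$ divides $n$, the rule holds for the statistic that returns the $\lceil \ell b\rceil$-th largest of $\ell$ scalar observations.\footnote{Some rule of this kind is indispensable. For $n=4$, the statistic $\min(|z_1|,|z_2|)$ has $b=1/2$. With $m=2$ and $t=0.9$, the upper bound in (\ref{sub}) equals $1/4$, but one outlier cannot make this statistic infinite on any block.}

For a set $A\subseteq\{1,\dots,n\}$ of contaminated dates, let $X_1,X_2,\dots$ be the numbers of elements of $A$ in independent, uniformly drawn blocks. For an integer $R\ge1$ and a real $\tau>0$, define
\[
\nu(R,\tau)=\inf\big\{|A|\ \big|\ P^\ast(X_1+\dots+X_R\ge\tau)>1-t\big\}.
\]
Under Assumption \ref{rule}, the two breakdown points are values of this one function:
\begin{equation}\label{dict}
n\,b^{S\ast}_{t,n,m}=\nu(1,mb),\qquad n\,b^{B\ast}_{t,n,m}=\nu(r,nb).
\end{equation}

\subsection{Breakdown Point Bounds}\label{bounds}

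We write $BIN(R,q)$ for a binomial variable with $R$ trials and success probability $q$. A value $q>1$ is read as $1$. Discarding parameters with $q\ge1$ instead can only enlarge the upper bound in (\ref{boot}) below.

\begin{theorem}[CST, Theorem 1]\label{main}
Under Assumption \ref{rule},
\begin{align}
\frac{\lceil mb\rceil}{n}&\le b^{S\ast}_{t,n,m}\le\frac1n\inf\left\{p\lceil mb\rceil\ \middle|\ p>\frac{(1-t)N+\lceil mb\rceil-1}{m}\right\},\label{sub}\\[1ex]
\frac{\lceil nb/r\rceil}{n}&\le b^{B\ast}_{t,n,m}\le\frac1n\inf\left\{p_1p_2\ \middle|\ P\left(BIN\Big(r,\frac{mp_2-p_1+1}{N}\Big)\ge\Big\lceil\frac{nb}{p_1}\Big\rceil\right)>1-t\right\},\label{boot}
\end{align}
where $p,p_1,p_2$ are positive integers with $p_1\le m$ and $p,p_2\le r-1$. If $m$ divides $n$, the lower bound in (\ref{boot}) equals $\lceil mb\rceil/n$.
\end{theorem}

To picture the proof, write the dates in rows of length $m$. Every block has exactly one date in each column. The upper bounds come from contaminating the top $p_2$ entries of the last $p_1$ columns.

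\subsection{Block Size and Divisibility}\label{divis}

Theorem \ref{main} departs from the original inequalities in one place: CST give $\lceil mb\rceil/n$ as the bootstrap lower bound for all $n$ and $m$. This version is false. Take $n=12$, $m=5$, $b=1/2$ and $t=0.9$, so that $r=3$ and $N=8$. The pair $(p_1,p_2)=(2,1)$ is admissible in (\ref{boot}), since
\[
P\big(BIN(3,1/2)\ge3\big)=1/8>0.1.
\]
The original statement therefore implies $3/12\le b^{B\ast}_{t,n,m}\le2/12$, which no definition of the bootstrap can satisfy.

The replacement $\lceil nb/r\rceil/n$ is sharp for all $n$, $m$ and $b$. Indeed, for $p_1=\lceil nb/r\rceil$ and $p_2=1$, we have $p_1\le m$ and $\lceil nb/p_1\rceil\le r$, so the probability in (\ref{boot}) is positive. The two bounds thus coincide for $t$ close to one.

When $m$ does not divide $n$, Assumption \ref{rule} follows the proof of CST in comparing the outliers of $r$ whole blocks with the threshold $nb$. Appendix A bounds $\nu(R,\tau)$ for all $R$ and $\tau$, so it also covers two natural alternatives. If $T$ is computed from all $rm$ observations with threshold $rmb$, then $n\,b^{B\ast}_{t,n,m}=\nu(r,rmb)$. In this case the original lower bound always holds, and $rmb$ replaces $nb$ in the upper bound. If the last block is cut to leave $n$ observations, with threshold $nb$, the outlier count lies between $X_1+\dots+X_{r-1}$ and $X_1+\dots+X_r$. Hence $\nu(r,nb)\le n\,b^{B\ast}_{t,n,m}\le\nu(r-1,nb)$.

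\subsection{Exact Subsampling Breakdown Point}\label{exact}

The contaminated columns need not have equal lengths. Letting them differ closes the gap in (\ref{sub}).

\begin{theorem}\label{ex}
Let $k=\lceil mb\rceil$ and $h=\lfloor(1-t)N\rfloor+1$. Under Assumption \ref{rule},
\begin{equation}\label{formula}
n\,b^{S\ast}_{t,n,m}=\sum_{j=0}^{k-1}\left\lceil\frac{h+j}{m}\right\rceil .
\end{equation}
\end{theorem}

Formula (\ref{formula}) explains both bounds in (\ref{sub}). The lower bound replaces each of the $k$ terms by one. The upper bound, when finite, replaces each term by the largest.

For $n=120$, $m=10$, $b=0.5$ and $t=0.9$, CST report the interval $[0.0417;0.0833]$, and (\ref{formula}) selects its upper endpoint $10/120$. Table \ref{tab} shows that both bounds can be strict for $n=180$, the sample size in their empirical study.

\section{Robust Resampling and Quantile Breakdown Point}\label{rob}

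CST also propose a fast resampling scheme, related to that of Salibian-Barrera and Zamar (2002). It evaluates a bounded estimating function and the inverse of its Jacobian on each resample, at the full-sample estimate. Section \ref{robf} derives their breakdown formulas for this scheme, and Section \ref{hub} examines the criterion behind them.

\subsection{Breakdown Point Formulas}\label{robf}

The proof in CST rests on the criterion that a resampled statistic degenerates exactly when the resample consists entirely of outliers. In our notation, this is the threshold $\tau=Rm$. Let $b^{RS\ast}_{t,n,m}$ and $b^{RB\ast}_{t,n,m}$ be the quantile breakdown points of robust subsampling and the robust bootstrap.

\begin{theorem}[Formulas of CST, Theorem 2]\label{fast}
Let $n=rm$, and suppose that Assumption \ref{rule} holds with thresholds $m$ and $n$ in place of $mb$ and $nb$. Then, with $p$ ranging over $0,1,\dots,N-1$,
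\begin{align*}
n\,b^{RS\ast}_{t,n,m}&=\inf\big\{m+p\ \big|\ p>(1-t)N-1\big\}=m+\lfloor(1-t)N\rfloor,\\
n\,b^{RB\ast}_{t,n,m}&=\inf\Big\{m+p\ \Big|\ P\Big(BIN\Big(r,\frac{p+1}{N}\Big)=r\Big)>1-t\Big\}=m+\lfloor(1-t)^{1/r}N\rfloor .
\end{align*}
\end{theorem}

CST evaluate one consecutive patch of outliers. Our proof also shows that no other placement does better, as the equalities require.

\subsection{Huber Estimator and Degenerate Resamples}\label{hub}

We take the criterion as a hypothesis because it can fail for the Huber estimating function used by CST,
\[
(y_i-w_{i-1}'\theta)\,w_{i-1}\min\left(1,\frac{c}{\Vert(y_i-w_{i-1}'\theta)w_{i-1}\Vert}\right),\qquad w_{i-1}=(1,x_{i-1})',\quad\theta=(\alpha,\beta)'.
\]
They count a resample with singular Jacobian as broken down. An observation with weight below one contributes zero to the Jacobian, and an observation with weight one contributes a matrix of rank one. The $2\times2$ Jacobian is therefore already singular when a single observation keeps its full weight.

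For a concrete case, let $n=6$, $m=2$, $t=0.9$, $c=10\sqrt2$ and $y=(1,1,1,1,-2,-2)$. Let $x_{i-1}=1$ for odd $i$ and $x_{i-1}=-1$ for even $i$. The estimating equation splits into two location equations with residuals clipped at $\pm10$, one for $\alpha+\beta$ on the odd dates and one for $\alpha-\beta$ on the even dates. On these data the solution is $\theta=0$, and no block is degenerate.

Now replace $y_1$ by any value above $15$. The solution becomes $\alpha+\beta=9/2$ and $\alpha-\beta=0$, and only the first observation is downweighted. The Jacobian is singular on $B_1$, which has probability $1/5>1-t$. Thus one outlier suffices, whereas the subsampling formula gives two.

\section{Conclusion}\label{concl}

The breakdown bounds for subsampling and the block bootstrap follow from two facts: a block holds no more outliers than the sample, and it meets each residue class modulo its size once. These facts prove the theorem of CST for both schemes together, including the correction needed when the block size does not divide the sample size. For subsampling, the contamination becomes optimal once its unnecessary last entries are removed. We have not determined the exact breakdown point of the conventional block bootstrap.

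\newpage

{\noindent\textbf{\Large Appendix A: Mathematical Proofs}}

\bigskip

\begin{proof}[Proof of Theorem \ref{main}]
Let $R\ge1$ and $\tau>0$. Since $X_1+\dots+X_R\le R|A|$, we have
\begin{equation}\label{low}
\nu(R,\tau)\ge\lceil\tau/R\rceil .
\end{equation}

For $0\le j<m$, the block $B_s$ contains exactly one date congruent to $-j$ modulo $m$, namely
\begin{equation}\label{date}
m\left\lceil\frac{s+j}{m}\right\rceil-j .
\end{equation}
Given positive integers $p_1\le m$ and $p_2$, contaminate the dates $im-j\le n$ with $1\le i\le p_2$ and $0\le j<p_1$. If $s\le mp_2-p_1+1$, the date (\ref{date}) is contaminated for each $j<p_1$, so $B_s$ holds $p_1$ outliers. Each draw independently selects such an $s$ with probability $q=\min\{1,(mp_2-p_1+1)/N\}$. Hence
\begin{equation}\label{up}
\nu(R,\tau)\le p_1p_2\qquad\text{whenever}\qquad P\big(p_1\cdot BIN(R,q)\ge\tau\big)>1-t .
\end{equation}

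By (\ref{dict}), the bounds (\ref{low}) and (\ref{up}) with $(R,\tau)=(r,nb)$ give (\ref{boot}). With $(R,\tau)=(1,mb)$ and $(p_1,p_2)=(\lceil mb\rceil,p)$, the condition in (\ref{up}) reads $q>1-t$, and they give (\ref{sub}).
\end{proof}

\vspace{0.5cm}

\begin{proof}[Proof of Theorem \ref{ex}]
Note that $1\le h\le N$ and $1\le k\le m$. By (\ref{dict}), we seek the least number of outliers for which at least $h$ blocks hold at least $k$ outliers each.

For each $0\le j<k$, contaminate the dates $im-j$ with $1\le i\le\lceil(h+j)/m\rceil$. By (\ref{date}), these dates lie in the sample, and each of $B_1,\dots,B_h$ holds $k$ of them. So the sum in (\ref{formula}) is an upper bound.

For the converse, write $h-1=am+u$ with integers $a\ge0$ and $0\le u<m$. The $j$-th term of the sum is $a+1$ if $j<m-u$, and $a+2$ otherwise. The sum therefore equals
\[
(a+1)k+\max\{0,\,u-(m-k)\}.
\]
Suppose that the blocks starting at $s_1<\dots<s_h$ hold at least $k$ outliers each. Those starting at $s_1,s_{m+1},\dots,s_{am+1}$ are disjoint, so together they hold at least $(a+1)k$ outliers. Since $s_h\ge s_{am+1}+u$, the last $u$ dates of $B_{s_h}$ lie beyond these $a+1$ blocks. At most $m-k$ dates of $B_{s_h}$ are clean, so these $u$ dates supply at least $\max\{0,u-(m-k)\}$ further outliers.
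\end{proof}

\vspace{0.5cm}

\begin{proof}[Proof of Theorem \ref{fast}]
We compute $\nu(R,Rm)$ and then take $R=1$ and $R=r$. If exactly $p+1$ blocks are contained in $A$, then
\[
P^\ast(X_1+\dots+X_R\ge Rm)=\left(\frac{p+1}{N}\right)^R=P\Big(BIN\Big(R,\frac{p+1}{N}\Big)=R\Big).
\]
This exceeds $1-t$ if and only if $p\ge p_0:=\lfloor(1-t)^{1/R}N\rfloor$, and $0\le p_0\le N-1$. Any $p_0+1$ distinct blocks cover at least $m+p_0$ dates, because in increasing order each block after the first adds its last date. The set $A=\{1,\dots,m+p_0\}$ contains $p_0+1$ blocks. Hence $\nu(R,Rm)=m+p_0$.
\end{proof}

\section*{References}

\begin{list}{}{\setlength{\leftmargin}{2em}\setlength{\itemindent}{-2em}\setlength{\itemsep}{0pt}}
\item Camponovo, L., O. Scaillet and F. Trojani (2011). Robust resampling methods for time series. Working paper, first version 2007.
\item Camponovo, L., O. Scaillet and F. Trojani (2012). Robust subsampling. \emph{Journal of Econometrics} 167, 197--210.
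\item Camponovo, L., O. Scaillet and F. Trojani (2016). Predictability hidden by anomalous observations. arXiv:1612.05072.
\item Donoho, D. L. and P. J. Huber (1983). The notion of breakdown point. In \emph{A Festschrift for Erich L. Lehmann}, 157--184. Wadsworth, Belmont.
\item Hampel, F. R. (1971). A general qualitative definition of robustness. \emph{Annals of Mathematical Statistics} 42, 1887--1896.
\item K\"unsch, H. R. (1989). The jackknife and the bootstrap for general stationary observations. \emph{Annals of Statistics} 17, 1217--1241.
\item Politis, D. N., J. P. Romano and M. Wolf (1999). \emph{Subsampling}. Springer, New York.
\item Salibian-Barrera, M. and R. H. Zamar (2002). Bootstrapping robust estimates of regression. \emph{Annals of Statistics} 30, 556--582.
\item Singh, K. (1998). Breakdown theory for bootstrap quantiles. \emph{Annals of Statistics} 26, 1719--1732.
\item Tewes, J., D. N. Politis and D. J. Nordman (2017). Convolved subsampling estimation with applications to block bootstrap. arXiv:1706.07237.
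\item Wolf, M. (2000). Stock returns and dividend yields revisited: a new way to look at an old problem. \emph{Journal of Business and Economic Statistics} 18, 18--30.
\end{list}

\begin{table}[!h]
\begin{center}
\begin{tabular}{|c|ccc|ccc|}
\hline
 & \multicolumn{3}{c|}{$t=0.9$} & \multicolumn{3}{c|}{$t=0.95$}\\
$n=180$, $b=0.5$ & Lower & Exact & Upper & Lower & Exact & Upper\\
\hline
$m=10$ & 5 & 12 & 15 & 5 & 8 & 10\\
$m=20$ & 10 & 16 & 20 & 10 & 10 & 10\\
$m=30$ & 15 & 15 & 15 & 15 & 15 & 15\\
\hline
\end{tabular}
\end{center}
\caption{\small{\bf Outliers Needed to Break a Subsampling Quantile.} The entries are the bounds on $n\,b^{S\ast}_{t,n,m}$ from Theorem \ref{main} and its exact value from Theorem \ref{ex}.}\label{tab}
\end{table}

\end{document}
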